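# SHIFTED PENALTY METHOD FOR NONCONVEX PROBLEMS WITH EQUALITY AND STATE CONSTRAINTS: CONVERGENCE FOR A DENSE SET OF RIGHT-HAND SIDES UNDER COMPACTNESS ASSUMPTIONS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The shifted penalty method, or method of multipliers, of Hestenes [8] and Powell [12] was designed to solve a constrained problem while the penalty coefficient stays fixed. For convex problems it does so whenever a Lagrange multiplier exists [15]. For nonconvex problems, Rockafellar [14] identified the condition under which a correct shift exists, namely stability of degree 2. This condition does not ensure that the iteration finds the shift.

The published convergence theorems for the unmodified nonconvex iteration need considerably more. They assume, for instance, smooth data together with a second-order sufficient condition [1], [5], [7], [9], a noncritical multiplier [10], or variational convexity [16]. Other results concern iterations in which the multipliers are safeguarded or the coefficient may increase; see [2], [4].

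For constraints $p-P(y)\in D$, with $D$ a cone in a Hilbert space, Wierzbicki and Kurcyusz [19] stated two results of different character. Under compactness and differentiability assumptions, multipliers *exist* for a dense set of right-hand sides $p$. The shifted penalty method *converges* if solutions and multipliers are unique for all nearby $p$ and the multipliers are Lipschitz in $p$. It is natural to ask whether the method converges for a dense set of $p$ without this regularity.

We prove that it does for three kinds of constraints, which may occur together:

- operator equalities in a separable Hilbert space;
- constraints given by an arbitrary finite-dimensional closed convex cone;
- pointwise inequalities in $L^2$ whose operator is completely continuous into $L^\infty$, as is usual for state constraints.

We assume that the objective has weakly compact level sets and that $P$ is weakly continuous on them. For the equalities, we also assume that weak convergence together with convergence of the objective implies norm convergence of the constraint values. As in [19], the penalty functionals are minimized globally, though summable errors are allowed.

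Then, for a dense set of feasible right-hand sides, the method converges from any initial multiplier with every sufficiently large constant coefficient (Theorem (4.4)). The constraint violations and the errors in the objective are square summable, and the multipliers converge weakly. No convexity, differentiability, constraint qualification, uniqueness or second-order condition is used. For equality constraints without the assumption on norm convergence, the good right-hand sides are still weakly dense (Theorem (4.3)), but they need not be dense in norm (Theorem (5.3)).

The proofs rest on a variational principle for quadratic minorants of a lower semicontinuous functional. The idea of choosing a point at which a derivative is nearly extremal comes from differentiability theory [13]. Recently Wang [18] used a variational construction to find points of second-order differentiability of continuous convex functionals. The optimal value functionals considered here may have no such points, so a different property has to be selected.

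## 2. Quadratic minorants

Throughout, $H$ is a *separable real Hilbert space*, and $e\otimes e$ is the operator $w\mapsto\langle e,w\rangle e$. In this section $g\colon H\to\mathbf R\cup\{+\infty\}$ is *lower semicontinuous and bounded below*. We use the following known result; see [17] and [3, Chapter 1].

(2.1) (Stegall) *If $h\colon H\to\mathbf R\cup\{+\infty\}$ is lower semicontinuous and bounded below, and $\{h<\infty\}$ is nonempty and bounded, then there are arbitrarily small $u\in H$ for which $h+\langle u,\cdot\rangle$ attains its minimum.*

(2.2) DEFINITION. Let $g(p)<\infty$, $\eta\in H$, and let $B$ be a bounded self-adjoint operator. The triple $(p,\eta,B)$ is called a *minorant* of $g$ iff

$$(2.3)\qquad g(p+w)\ge g(p)-\langle\eta,w\rangle+\tfrac12\langle Bw,w\rangle$$

for all $w$ in a neighbourhood of zero.

For $\varrho>0$ define the *gap functional* of $g$ at $p$ by

$$(2.4)\qquad \Gamma_\varrho(\xi)=\sup_{w\in H}\big\{g(p)-g(p+w)-\langle\xi,w\rangle-\tfrac12\varrho\|w\|^2\big\}.$$

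It is finite, nonnegative and weakly lower semicontinuous.

(2.5) DEFINITION. A minorant $(p,\eta,B)$ is called *saturated* iff there are $b,\kappa>0$ with the following two properties. Inequality (2.3) holds for $\|w\|\le2\kappa$. For all sufficiently large $\varrho$ and all $\xi_1,\xi_2$ of norm at most $\kappa\varrho$, the vector $q=(\xi_2-\xi_1)/\varrho$ satisfies

$$(2.6)\qquad \langle Bq,q\rangle\ge b\|q\|^2\quad\text{or}\quad\Gamma_\varrho(\xi_1)+\Gamma_\varrho(\xi_2)\ge\kappa\varrho\|q\|^2 .$$

Thus the gap can be nearly zero at both ends of a segment only if the minorant has positive curvature in the direction of that segment.

For the rest of this section fix a weakly open set $W$ and a number $\beta$, and assume that

$$(2.7)\qquad U=\{z\in W\colon g(z)<\beta\}\quad\textit{is nonempty and bounded.}$$

(2.8) LEMMA. *There is a minorant $(p,\eta,cI-r\Pi)$ of $g$ with $p\in U$, where $c,r>0$ and $\Pi$ is an orthogonal projection of finite rank.*

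*Proof.* Take $\bar p\in U$ and $\varepsilon>0$ with $g(\bar p)+\varepsilon<\beta$. Choose $\Pi$ and $\alpha>0$ so that $\|\Pi(z-\bar p)\|\le\alpha$ implies $z\in W$. Choose $r>0$ with $\inf g+\frac12r\alpha^2>g(\bar p)+\varepsilon$, and put

$$h(z)=g(z)+\tfrac12r\|\Pi(z-\bar p)\|^2,\qquad T=\{z\colon h(z)\le g(\bar p)+\varepsilon\}.$$

The set $T$ is closed and $\bar p\in T\subset U$. Choose $c>0$ small, and then $u$ by (2.1), so that the functional

$$k(z)=\langle u,z-\bar p\rangle-\tfrac12c\|z-\bar p\|^2$$

satisfies $|k|\le\varepsilon/2$ on $T$, and $h+k$ attains its minimum over $T$ at some $p$.

Comparison with $\bar p$ gives $h(p)\le g(\bar p)+\varepsilon/2$. Hence $h>h(p)+\varepsilon/2$ outside $T$. Since $k$ is continuous, $p$ is a local minimum point of $h+k$ on $H$. Finally, $h+k-g$ is a quadratic polynomial with second derivative $r\Pi-cI$, which gives (2.3). ∎

The next lemma shows that when the second inequality in (2.6) fails, a large curvature in one direction can be gained at a small cost in the others.

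(2.9) LEMMA. *Let $(p,\eta,B)$ be a minorant with $p\in U$, and let $\delta,\Lambda>0$. There is a $\kappa>0$ such that (2.3) holds for $\|w\|\le2\kappa$ and the following is true. Suppose that $\varrho\ge\max(\delta,\|B\|)$, $\|\xi_1\|,\|\xi_2\|\le\kappa\varrho$, $q=(\xi_2-\xi_1)/\varrho$ and*

$$\Gamma_\varrho(\xi_1)+\Gamma_\varrho(\xi_2)<\kappa\varrho\|q\|^2 .$$

*Then $g$ has a minorant $(\tilde p,\tilde\eta,\tilde B)$ with $\tilde p\in U$ and*

$$\tilde B=B-\delta I+\Lambda\,e\otimes e,\qquad e=q/\|q\| .$$

*Proof.* Put $\theta=\min(1,\delta/(4\Lambda))$. Take $\kappa\le\theta^2/2$ so small that (2.3) holds for $\|w\|\le2\kappa$, the closed ball of radius $2\kappa$ about $p$ lies in $W$, and

$$g(p)+2\kappa(\|\eta\|+\delta+1)+2\kappa^2(\|B\|+\Lambda)<\beta .$$

Write $t=\|q\|$, so that $0<t\le2\kappa$, and $m=(\xi_1+\xi_2)/2$. Applying (2.4) to the two points $m\pm\frac12\varrho q$, we get for all $w$

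$$g(p+w)-g(p)\ge-\langle m,w\rangle+\tfrac12\varrho t|\langle e,w\rangle|-\tfrac12\varrho\|w\|^2-\kappa\varrho t^2 .$$

Multiply this by $\lambda=\delta/(4\varrho)$, multiply (2.3) by $1-\lambda$, and add. Put $\zeta=(1-\lambda)\eta+\lambda m$. Since $\lambda\|B\|\le\delta/4$, we obtain for $\|w\|\le2\kappa$

$$g(p+w)-g(p)+\langle\zeta,w\rangle\ge\tfrac12\langle Bw,w\rangle-\tfrac14\delta\|w\|^2+\tfrac18\delta t|\langle e,w\rangle|-\tfrac14\delta\kappa t^2 .$$

On the ball $\|w\|\le\theta t$ we have $\frac12\Lambda\langle e,w\rangle^2\le\frac18\delta t|\langle e,w\rangle|$. On this ball, therefore,

$$\Psi(w):=g(p+w)-g(p)+\langle\zeta,w\rangle-\tfrac12\langle\tilde Bw,w\rangle\ge\tfrac14\delta\big(\|w\|^2-\kappa t^2\big).$$

In particular $\Psi\ge\delta\theta^2t^2/8$ on the boundary sphere, whereas $\Psi(0)=0$.

By (2.1) there is a $u$ with $\|u\|<\min(1,\delta\theta t/8)$ such that $\Psi+\langle u,\cdot\rangle$ attains its minimum over the ball at some $w_0$. The minimum is nonpositive, so $w_0$ is an interior point. It follows that

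$$\tilde p=p+w_0,\qquad\tilde\eta=\zeta+u-\tilde Bw_0$$

and $\tilde B$ form a minorant.

Finally, $\|w_0\|\le2\kappa$, $\|\zeta\|\le\|\eta\|+\delta$ and

$$g(\tilde p)\le g(p)-\langle\zeta+u,w_0\rangle+\tfrac12\langle\tilde Bw_0,w_0\rangle .$$

Hence $\tilde p\in U$ by the choice of $\kappa$. ∎

(2.10) THEOREM. *Under assumption (2.7), $g$ has a saturated minorant $(p,\eta,B)$ with $p\in U$.*

*Proof.* Take $c,r$ from Lemma (2.8), and put

$$b=\frac c2,\qquad s=\frac1{r+3c/4},\qquad\Delta=\frac1{r+b}-s>0 .$$

Denote by $\mathscr B$ the set of operators $B=\gamma I+F$ such that $\gamma>3c/4$, $F$ is self-adjoint of finite rank, and $B+rI$ is positive and invertible. It contains $cI-r\Pi$.

For a finite-dimensional subspace $L$ with orthonormal basis $(e_i)$, write $\operatorname{tr}_LC=\sum_i\langle Ce_i,e_i\rangle$. Define

$$N(B)=\sup_L\big\{\operatorname{tr}_L(B+rI)^{-1}-s\dim L\big\},\qquad B\in\mathscr B .$$

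On the orthogonal complement of the range of $F$, the operator $(B+rI)^{-1}$ is multiplication by $1/(r+\gamma)<s$. Consequently $N(B)=\sum_i(\mu_i-s)_+$, where the $\mu_i$ are the finitely many eigenvalues of $(B+rI)^{-1}$ on the range of $F$. Thus $0\le N(B)<\infty$. Moreover, $B-\delta I\in\mathscr B$ for small $\delta>0$, and $N(B-\delta I)\to N(B)$ as $\delta\to0$.

Let $N_0$ be the infimum of $N(B)$ over all minorants $(p,\eta,B)$ with $p\in U$ and $B\in\mathscr B$. Such minorants exist by Lemma (2.8). Choose one with $N(B)<N_0+\Delta/2$. We show that it is saturated.

Take $\delta>0$ with $B-\delta I\in\mathscr B$ and $N(B-\delta I)\le N(B)+\Delta/4$. Put $\Lambda=4/\Delta$, and take $\kappa$ from Lemma (2.9). Suppose that both inequalities in (2.6) fail for some $\varrho\ge\max(\delta,\|B\|)$ and some $\xi_1,\xi_2$ of norm at most $\kappa\varrho$. The lemma gives a minorant at a point of $U$ with the operator

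$$\tilde B=B-\delta I+\Lambda\,e\otimes e\in\mathscr B,\qquad\text{where }\|e\|=1,\quad\langle Be,e\rangle<b .$$

Put $C=(B-\delta I+rI)^{-1}$, $\tilde C=(\tilde B+rI)^{-1}$ and $x=\langle Ce,e\rangle$. The formula for the inverse of a rank-one perturbation gives

$$C=\tilde C+u\otimes u,\qquad u=(x+1/\Lambda)^{-1/2}\,Ce .$$

By the Schwarz inequality, $x\ge1/\langle C^{-1}e,e\rangle\ge1/(r+b)=s+\Delta$. Hence

$$\|u\|^2\ge\frac{x^2}{x+1/\Lambda}\ge x-\frac1\Lambda\ge s+\tfrac34\Delta .$$

Given $L$, let $L_1=L+\mathbf Ru$. Since $\tilde C\ge0$,

$$\operatorname{tr}_{L_1}C\ge\operatorname{tr}_L\tilde C+\|u\|^2,\qquad\dim L_1\le\dim L+1 .$$

Taking the supremum over $L$ yields $N(B-\delta I)\ge N(\tilde B)+\frac34\Delta$. (This is a special case of Rotfel'd's trace inequality.) Therefore $N(\tilde B)\le N(B)-\Delta/2<N_0$, a contradiction. ∎

## 3. Constrained problem and shifted penalty iteration

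Let $E$ be a *Banach space*, $Q\colon E\to\mathbf R\cup\{+\infty\}$ and $P\colon E\to H$. Let $D\subset H$ be a *nonempty closed convex cone*, with dual cone $D^*=\{\xi\colon\langle\xi,d\rangle\ge0\ \forall d\in D\}$. As in [19], $x^{D^*}$ denotes the projection of $x$ on $D^*$. The problem is

$$(3.1)\qquad\begin{cases}\textit{minimize}\quad Q(y),\\ \textit{subject to}\quad p-P(y)\in D .\end{cases}$$

Constraints that are not penalized are included through the value $+\infty$ of $Q$. Denote the optimal value by $\hat Q(p)$, and put $\mathscr P=\{p\colon\hat Q(p)<\infty\}$. From now on we assume:

(A) *$Q\not\equiv+\infty$, every level set $\{y\colon Q(y)\le c\}$ is weakly compact, and on every level set $y_k\rightharpoonup y$ implies $P(y_k)\rightharpoonup P(y)$.*

By weak sequential compactness, $P$ is bounded on level sets, problem (3.1) has a solution for each $p\in\mathscr P$, and $\hat Q$ is lower semicontinuous and bounded below. For the same reason the *shifted penalty functional*

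$$(3.2)\qquad\Phi(y,\varrho,v)=Q(y)+\tfrac12\varrho\|(P(y)-v)^{D^*}\|^2$$

attains its minimum in $y$.

Given $p\in\mathscr P$, a constant $\varrho>0$, an $\eta_0\in D^*$ and tolerances $\varepsilon_n\ge0$, the *shifted penalty method* generates

$$(3.3)\qquad v_n=p-\frac{\eta_n}\varrho,\qquad\Phi(y_n,\varrho,v_n)\le\inf_y\Phi(y,\varrho,v_n)+\varepsilon_n,\qquad\eta_{n+1}=\varrho\,(P(y_n)-v_n)^{D^*}.$$

Any $y_n$ satisfying the inequality may be chosen. For $\eta_0=0$ and $\varepsilon_n=0$ this is the iteration of [19], up to the sign convention for the shift.

(3.4) DEFINITION. A right-hand side $p\in\mathscr P$ is called a *point of convergence* iff there is a $\varrho_0$ such that every sequence (3.3) with $\varrho\ge\varrho_0$ and

$$(3.5)\qquad\frac{\|\eta_0\|^2}\varrho+\sum_n\varepsilon_n\le1$$

has the following properties.

(i) The sequences $\|\eta_{n+1}-\eta_n\|$, $\operatorname{dist}(p-P(y_n),D)$ and $Q(y_n)-\hat Q(p)$ are square summable.

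(ii) The sequence $\{y_n\}$ lies in a weakly compact set, and the limit of every weakly convergent subsequence solves (3.1).

(iii) $\eta_n\rightharpoonup\eta_\infty\in D^*$, every solution of (3.1) minimizes $\Phi(\cdot,\varrho,p-\eta_\infty/\varrho)$, and

$$\hat Q(p+w)\ge\hat Q(p)-\langle\eta_\infty,w\rangle-\tfrac12\varrho\|w\|^2\qquad\forall w\in H .$$

With exact minimization, any given $\eta_0$ satisfies (3.5) for large $\varrho$. Stability of degree 2 means that $\hat Q$ has a minorant at $p$, so by (iii) every point of convergence is stable.

We now express the iteration in terms of $\hat Q$. Let $\hat\Gamma_\varrho$ be the gap functional of $\hat Q$ at $p$, and write

$$z_n=v_n+(P(y_n)-v_n)^{D^*},\qquad q_n=z_n-p .$$

(3.6) PROPOSITION. *We have $z_n-P(y_n)\in D$, $\hat Q(z_n)\le Q(y_n)$, $\eta_{n+1}=\eta_n+\varrho q_n$ and*

$$(3.7)\qquad Q(y_n)-\hat Q(p)+\langle\eta_n,q_n\rangle+\tfrac12\varrho\|q_n\|^2\le\varepsilon_n-\hat\Gamma_\varrho(\eta_n).$$

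*Proof.* By Moreau's decomposition [19, (2.1)], $v+(P(y)-v)^{D^*}$ is the point of $P(y)+D$ nearest to $v$. This gives the first two assertions, and the third follows from (3.3). It also gives

$$\inf_y\Phi(y,\varrho,v_n)=\inf_z\big\{\hat Q(z)+\tfrac12\varrho\|z-v_n\|^2\big\}=\hat Q(p)-\hat\Gamma_\varrho(\eta_n)+\frac{\|\eta_n\|^2}{2\varrho}.$$

Since $\Phi(y_n,\varrho,v_n)=Q(y_n)+\frac12\varrho\|q_n+\eta_n/\varrho\|^2$, we obtain (3.7). ∎

More generally, let $g$ be as in Section 2, with gap functional $\Gamma_\varrho$ at $p$. Consider the relations

$$(3.8)\qquad\eta_{n+1}=\eta_n+\varrho q_n,\qquad g(p+q_n)-g(p)+\langle\eta_n,q_n\rangle+\tfrac12\varrho\|q_n\|^2\le\varepsilon_n-\Gamma_\varrho(\eta_n).$$

Expanding the square, we see that for every $\xi\in H$ they imply

$$(3.9)\qquad\|\eta_{n+1}-\xi\|^2\le\|\eta_n-\xi\|^2+2\varrho\big(\varepsilon_n-\Gamma_\varrho(\eta_n)\big)-2\varrho\big(g(p+q_n)-g(p)+\langle\xi,q_n\rangle\big).$$

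If $\|\eta_n\|^2\le9\varrho$ and $\varepsilon_n\le1$, the choice $\xi=0$ gives

$$(3.10)\qquad g(p+q_n)+\frac{\|\eta_{n+1}\|^2}{2\varrho}\le g(p)+6 .$$

By (3.7), the iteration (3.3) satisfies these relations with $g=\hat Q$, even with $Q(y_n)$ in place of $g(p+q_n)$.

(3.11) PROPOSITION. *Suppose that in (3.3) the sequence $\{\eta_n\}$ is bounded, $\sum\varepsilon_n<\infty$, $\sum\|q_n\|^2<\infty$ and $\hat\Gamma_\varrho(\eta_n)\to0$. Then (i)–(iii) of (3.4) hold.*

*Proof.* Let $\xi$ be the weak limit of a subsequence of $\{\eta_n\}$. Then $\xi\in D^*$ and $\hat\Gamma_\varrho(\xi)=0$. By (3.9),

$$\|\eta_{n+1}-\xi\|^2\le\|\eta_n-\xi\|^2+2\varrho\varepsilon_n+\varrho^2\|q_n\|^2,$$

so $\|\eta_n-\xi\|$ converges. We now use Opial's argument [11]. For two such limits $\xi_1,\xi_2$, the sequence $\langle\eta_n,\xi_1-\xi_2\rangle$ converges, which forces $\xi_1=\xi_2$. Hence $\eta_n\rightharpoonup\eta_\infty$ and $\hat\Gamma_\varrho(\eta_\infty)=0$. The latter is the inequality in (iii).

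By the computation in (3.6), the infimum of $\Phi(\cdot,\varrho,p-\eta_\infty/\varrho)$ is $\hat Q(p)+\|\eta_\infty\|^2/(2\varrho)$. Every solution $\hat y$ attains it, because $p\in P(\hat y)+D$. This proves (iii).

Next, $\operatorname{dist}(p-P(y_n),D)\le\|q_n\|$ and

$$-\|\eta_\infty\|\,\|q_n\|-\tfrac12\varrho\|q_n\|^2\le Q(y_n)-\hat Q(p)\le\|\eta_n\|\,\|q_n\|+\varepsilon_n .$$

This proves (i). Assertion (ii) follows from (i), (A) and the weak closedness of $D$. ∎

## 4. Convergence for a dense set of right-hand sides

At a merely stable point, the last term of (3.9) can have the wrong sign, and the iteration may cycle (see Section 5). The usual estimate for subgradient methods would absorb this term by shortening the multiplier step. At a saturated minorant no change of the method is needed, since the term is controlled by two consecutive gaps.

(4.1) PROPOSITION. *Let $(p,\eta,B)$ be a saturated minorant of $g$, with constants $b,\kappa$. There is a $\varrho_1$ such that, if $\varrho\ge\varrho_1$, (3.5) holds, and (3.8) holds for $0\le n<m$, then*

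$$\|\eta_m\|^2\le9\varrho,\qquad\sum_{n<m}\big(\Gamma_\varrho(\eta_n)+b\|q_n\|^2\big)\le\frac{\|\eta_0-\eta\|^2}\varrho+2\sum_n\varepsilon_n\le3 .$$

*Proof.* Since $g$ is bounded below, (2.3) yields an $a>0$ such that

$$g(p+w)\ge g(p)-\langle\eta,w\rangle-\tfrac12a\|w\|^2\qquad\forall w\in H .$$

Hence $\Gamma_\varrho(\xi)\le\|\xi-\eta\|^2/\varrho$ for $\varrho\ge2a$. Put

$$L=\frac{\|B\|+b}\kappa,\qquad M=2\big(g(p)-\inf g+6\big).$$

Choose $\varrho_1\ge\max(2a,\,2L,\,4\|\eta\|^2,\,M/\kappa^2)$ so large that (2.6) applies for all $\varrho\ge\varrho_1$. Write $\Gamma_n=\Gamma_\varrho(\eta_n)$ and

$$V_n=\|\eta_n-\eta\|^2-L\Gamma_n .$$

Then $\frac12\|\eta_n-\eta\|^2\le V_n\le\|\eta_n-\eta\|^2$.

We argue by induction on $m$, and so may assume that $\|\eta_n\|^2\le9\varrho$ for all $n<m$. For these $n$, (3.10) shows that $\eta_n$ and $\eta_{n+1}$ have norms at most $\sqrt{M\varrho}\le\kappa\varrho$. Thus $\|q_n\|\le2\kappa$, and (3.9) with (2.3) gives

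$$\|\eta_{n+1}-\eta\|^2\le\|\eta_n-\eta\|^2+2\varrho(\varepsilon_n-\Gamma_n)-\varrho\langle Bq_n,q_n\rangle .$$

Either alternative in (2.6) implies

$$-\varrho\langle Bq_n,q_n\rangle\le-\varrho b\|q_n\|^2+L(\Gamma_n+\Gamma_{n+1}).$$

Since $2L\le\varrho$, it follows that

$$(4.2)\qquad V_{n+1}\le V_n-\varrho\big(\Gamma_n+b\|q_n\|^2\big)+2\varrho\varepsilon_n .$$

Summing over $n<m$ and using (3.5), we get

$$\tfrac12\|\eta_m-\eta\|^2+\varrho\sum_{n<m}\big(\Gamma_n+b\|q_n\|^2\big)\le\|\eta_0-\eta\|^2+2\varrho\sum_n\varepsilon_n\le2\|\eta\|^2+2\varrho\le3\varrho .$$

In particular $\|\eta_m\|\le(\sqrt6+\frac12)\sqrt\varrho\le3\sqrt\varrho$, which completes the induction. ∎

(4.3) THEOREM. *Assume (A). Suppose that $\|d\|\le C\|\Pi d\|$ for all $d\in D$, with some constant $C$ and some orthogonal projection $\Pi$ of finite rank. Then for every $\bar p\in\mathscr P$, every weak neighbourhood $W$ of $\bar p$ and every $\varepsilon>0$, there is a point of convergence $p\in W$ with $\hat Q(p)<\hat Q(\bar p)+\varepsilon$.*

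*Proof.* We may suppose that $W$ is weakly open and that $\Pi W$ is bounded. Let

$$U=\{z\in W\colon\hat Q(z)<\hat Q(\bar p)+\varepsilon\}.$$

Each $z\in U$ has the form $P(y)+d$, with $d\in D$ and $y$ in a fixed level set. Here $P(y)$ is bounded, hence so is $\Pi d$, and hence so is $d$. Thus $U$ is bounded. Apply Theorem (2.10) to $g=\hat Q$, and then Propositions (3.6), (4.1) and (3.11). ∎

The condition on $D$ holds for equality constraints ($D=\{0\}$), for finite-dimensional cones, and for second-order cones of any dimension. It fails for the cone $L^2_+$ of nonnegative functions on an interval.

We now come to the main theorem, which admits this cone and gives density in norm. Let $(\Omega,\mu)$ be a finite measure space with $L^2(\Omega)$ separable, and let

$$H=H'\times L^2(\Omega),\qquad D=D'\times L^2_+(\Omega),$$

where $D'$ is a closed convex cone contained in a finite-dimensional subspace of $H'$. Either factor may be absent. Primes denote components, so that $z=(z',z'')$ and $P=(P',P'')$. The two further assumptions are:

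(B′) *If $y_k\rightharpoonup y$ and $Q(y_k)\to Q(y)<\infty$, then $\|P'(y_k)-P'(y)\|\to0$.*

(B″) *On every level set of $Q$, the operator $P''$ takes values in $L^\infty(\Omega)$, and $y_k\rightharpoonup y$ implies $\|P''(y_k)-P''(y)\|_\infty\to0$.*

Condition (B′) holds if $P'$ is completely continuous. It also holds for every norm continuous $P'$ if $E$ is a Hilbert space and $Q-\gamma\|\cdot\|^2$ is weakly lower semicontinuous for some $\gamma>0$.

(4.4) THEOREM. *Let $H$ and $D$ have the above form, and assume (A), (B′), (B″). Then the points of convergence are dense in $\mathscr P$. More precisely, for every $\bar p\in\mathscr P$ and $\varepsilon>0$ there is a point of convergence $p$ with*

$$\|p-\bar p\|<\varepsilon,\qquad\hat Q(p)<\hat Q(\bar p)+\varepsilon .$$

*Proof.* We truncate $\hat Q$ by an upper bound on $z''$, apply Theorem (2.10) to the truncated functional, and then show that the iterates respect the bound.

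*Step 1: truncation.* By (A) and (B″), the set

$$K=\{P''(y)\colon Q(y)\le\hat Q(\bar p)+7\}$$

is compact in $L^\infty$. Let $M$ bound the norms of its elements, and put $\omega=M+|\bar p''|\in L^2$. Choose $\delta>0$ with $\delta^2\mu(\Omega)+\delta\|\omega\|_{L^1}\le\varepsilon^2/2$. Define

$$g(z)=\begin{cases}\hat Q(z)&\text{if }z''\le\bar p''+\delta\ \text{ a.e.},\\+\infty&\text{otherwise.}\end{cases}$$

This functional is lower semicontinuous and bounded below, and $g(\bar p)=\hat Q(\bar p)$.

If $g(z)\le\hat Q(\bar p)+1$, then $z''\ge-M$, so $h=z''-\bar p''$ satisfies $-\omega\le h\le\delta$. Hence $\int h_-^2\le\int\omega h_-=\int\omega h_+-\langle\omega,h\rangle$, and

$$(4.5)\qquad\|z''-\bar p''\|^2\le\varepsilon^2/2+|\langle\omega,z''-\bar p''\rangle| .$$

*Step 2: there is a weakly open $W_1\ni\bar p$ such that*

$$(4.6)\qquad a\in K,\quad z\in W_1,\quad a\le z''\qquad\Longrightarrow\qquad a\le\bar p''+\delta .$$

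The set $K_\delta=\{a\in K\colon\operatorname{ess\,sup}(a-\bar p'')\ge\delta\}$ is compact in $L^\infty$. Cover it by finitely many balls of radius $\delta/4$ with centres $a_i\in K_\delta$. The sets $\Omega_i=\{a_i-\bar p''>\delta/2\}$ have positive measure, and each $a\in K_\delta$ satisfies $a\ge\bar p''+\delta/4$ on one of them. Therefore (4.6) holds with

$$W_1=\Big\{z\colon\int_{\Omega_i}(z''-\bar p'')\,d\mu<\tfrac14\delta\,\mu(\Omega_i)\ \text{ for all }i\Big\}.$$

*Step 3: there are a weakly open $W$, with $\bar p\in W\subset W_1$, and $0<\alpha\le\min(1,\varepsilon)$ such that*

$$U=\{z\in W\colon g(z)<\hat Q(\bar p)+\alpha\}\subset\{z\colon\|z-\bar p\|<\varepsilon\}.$$

Let $\Pi$ be the orthogonal projection of $H'$ on the span of $D'$. The set of all $z$ with $g(z)\le\hat Q(\bar p)+1$ and $\|\Pi(z'-\bar p')\|<1$ is bounded. Indeed, $z'$ is bounded as in the proof of (4.3), and $z''$ is bounded by Step 1. The weak topology on this set is therefore metrizable. If the claim were false, there would be a sequence $x_k$ in this set with

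$$x_k\rightharpoonup\bar p,\qquad\limsup g(x_k)\le\hat Q(\bar p),\qquad\|x_k-\bar p\|\ge\varepsilon .$$

Let $u_k$ solve (3.1) with right-hand side $x_k$. Passing to a subsequence, we have $u_k\rightharpoonup u$ and $\bar p-P(u)\in D$. Thus

$$\hat Q(\bar p)\le Q(u)\le\liminf Q(u_k)\le\limsup Q(u_k)\le\hat Q(\bar p).$$

By (B′), $P'(u_k)\to P'(u)$ in norm. The vectors $x_k'-P'(u_k)\in D'$ converge weakly in a finite-dimensional space, hence in norm. So $x_k'\to\bar p'$. Together with (4.5) this gives $\limsup\|x_k-\bar p\|^2\le\varepsilon^2/2$, a contradiction.

*Step 4: the iteration.* By Theorem (2.10), $g$ has a saturated minorant $(p,\eta,B)$ with $p\in U$. It remains to show that $p$ is a point of convergence for the original problem. Let $\Gamma_\varrho$ be the gap functional of $g$ at $p$. Since $g\ge\hat Q$ and $g(p)=\hat Q(p)$, we have $\Gamma_\varrho\le\hat\Gamma_\varrho$.

Put $M_1=2(\hat Q(p)-\inf Q+6)$, and take $\varrho_1$ from (4.1). Choose $\varrho_0\ge\varrho_1$ so that the closed ball of radius $2\sqrt{M_1/\varrho_0}$ about $p$ lies in $W$. Consider a sequence (3.3) satisfying (3.5), with $\varrho\ge\varrho_0$. We prove by induction that $g(z_m)=\hat Q(z_m)$ for every $m$.

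Suppose that this holds for all $n<m$. Then (3.7) and $\Gamma_\varrho\le\hat\Gamma_\varrho$ give (3.8) for $n<m$. By (4.1), $\|\eta_m\|^2\le9\varrho$. Inequality (3.10) for the original problem now gives

$$Q(y_m)+\frac{\|\eta_{m+1}\|^2}{2\varrho}\le\hat Q(p)+6\le\hat Q(\bar p)+7 .$$

Hence $P''(y_m)\in K$. Also $\|z_m-p\|=\|\eta_{m+1}-\eta_m\|/\varrho\le2\sqrt{M_1/\varrho}$, so $z_m\in W$. As $P''(y_m)\le z_m''$, implication (4.6) shows that $P''(y_m)\le\bar p''+\delta$.

The projection on $L^2_+$ is the positive part. Since $\eta_m''\ge0$ and $p''\le\bar p''+\delta$, we conclude that

$$z_m''=\max\big(P''(y_m),\ p''-\eta_m''/\varrho\big)\le\bar p''+\delta .$$

This completes the induction.

Proposition (4.1) therefore applies for all $m$. It shows that $\{\eta_n\}$ is bounded, $\sum\|q_n\|^2<\infty$ and $\Gamma_\varrho(\eta_n)\to0$. Finally, (3.7) and $g(z_n)\le Q(y_n)$ give $\hat\Gamma_\varrho(\eta_n)\le\Gamma_\varrho(\eta_n)+\varepsilon_n\to0$. Proposition (3.11) completes the proof. ∎

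For finitely many constraints, (B′) follows from (A) and the second factor is not needed.

(4.7) COROLLARY. *Let $H=\mathbf R^m$, let $D$ be any closed convex cone, and assume (A). Then the points of convergence are dense in $\mathscr P$. In particular, this holds for every problem on a nonempty compact subset of $\mathbf R^k$ with a real lower semicontinuous objective and a continuous constraint map.*

The theorem also covers control problems in which both constraints are infinite-dimensional and one of them need not be compact.

(4.8) EXAMPLE. Let $T>1$ and $E=L^2(0,T;\mathbf R^k)$. Consider the system with delay

$$\dot x(t)=F_0(x(t),x(t-1))+F_1(x(t),x(t-1))\,u(t),$$

with a fixed continuous initial function and bounded Lipschitz $F_0,F_1$. Let $\ell\ge0$ and $h$ be continuous real functions. The problem is to minimize

$$Q(u)=\int_0^T\big(\ell(x(t))+\tfrac12|u(t)|^2\big)\,dt$$

subject to $x|_{[T-1,T]}=p'$ in $H'=W^{1,2}$ and $h(x(\cdot))\le p''$ in $L^2(0,T)$.

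If $u_j\rightharpoonup u$, the states converge uniformly and weakly in $W^{1,2}$, by the Arzelà–Ascoli theorem and uniqueness of solutions. This gives (A) and (B″). If moreover $Q(u_j)\to Q(u)$, then $u_j\to u$ in norm, and the equation gives $\dot x_j\to\dot x$ in $L^2$. This is (B′). Thus the method converges for a dense set of feasible pairs $(p',p'')$, with no controllability or Slater condition.

## 5. Failure of convergence

In this section $E=H$, $P$ is the identity and $D=\{0\}$, so that $\hat Q=Q$. The first example shows that Theorem (4.4) does not follow from the density of stable points.

(5.1) EXAMPLE. Let $H=\mathbf R$. Put $Q(y)=-y^2$ on $\{0\}\cup\{\pm1/k!\colon k\ge1\}$ and $Q=+\infty$ elsewhere. The point $p=0$ is stable of degree 2.

Let $\varrho\ge4$, $k\ge\varrho$ and $t=1/k!$. For $\eta_0=-\varrho t/2$ the method minimizes $(\varrho/2-1)y^2-\varrho ty/2$ over the domain of $Q$. This function equals $-t^2$ at $y=t$. It exceeds $-t^2$ for $0<y\le t/(k+1)$, and it is nonnegative for $y\le0$ and for $y\ge2t$. Hence $y_0=t$ and $\eta_1=-\eta_0$. By symmetry the iteration is periodic, so $0$ is not a point of convergence.

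Next, density cannot be replaced by full measure or by a residual set.

(5.2) EXAMPLE. Let $Q(y)=\sum_{j\ge0}\operatorname{dist}(y,2^{-j}\mathbf Z)$ on $[0,1]$, and $Q=+\infty$ elsewhere. Only dyadic rationals can be stable; compare [6].

Indeed, let $p$ lie strictly inside a dyadic interval $[u,v]$ of length $2^{-n}$, and put $d=\operatorname{dist}(p,\{u,v\})$. Then $Q(p)$ exceeds the chord over $[u,v]$ by at least $d$. For large $n$, a minorant with $B=-a$ bounds this excess by $\frac12a(p-u)(v-p)\le\frac12a2^{-n}d<d$. Thus the set of points of convergence is countable.

Finally, assumption (B′) cannot be omitted from Theorem (4.4), and the weak topology in Theorem (4.3) cannot be replaced by the norm topology.

(5.3) THEOREM. *There is a locally Lipschitz $Q\colon\ell^2\to\mathbf R$ satisfying (A) such that no $p$ with $\|p\|<1$ is a point of convergence. At every stable $p$ with $\|p\|<1$, the exact iteration has a cycle of period two for every sufficiently large $\varrho$.*

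*Proof.* Put $c_j=2^{-j}$ and $t_j=4^{-j}$ for $j\ge1$, and define

$$Q_0(y)=\sum_jc_j\big(\operatorname{dist}(y_j,t_j\mathbf Z)-\tfrac12y_j^2\big),\qquad Q(y)=Q_0(y)+(\|y\|^2-1)_+^2 .$$

The functional $Q_0$ is Lipschitz and weakly continuous on bounded sets, and $Q_0(y)\ge-\frac14\|y\|^2$. So (A) holds.

Unstable points are not points of convergence. Let $p$ be stable, with $\|p\|<1$. Since $Q=Q_0$ near $p$ and $Q_0$ has a quadratic lower bound, there are $\xi\in\ell^2$ and $a\ge1$ such that

$$Q_0(p+w)\ge Q_0(p)-\langle\xi,w\rangle-\tfrac12a\|w\|^2\qquad\forall w .$$

Let $(e_j)$ be the standard basis. The choice $w=\pm t_je_j$ gives $|\xi_j-c_jp_j|\le at_j/2$. If $p_j\notin t_j\mathbf Z$, small displacements towards a nearest point of $t_j\mathbf Z$ give $c_j\le|\xi_j-c_jp_j|$. Since $c_j/t_j\to\infty$, it follows that $p_j\in t_j\mathbf Z$ for all large $j$.

Fix $\varrho>a$. Take such a $j$ with $c_j>\varrho t_j/2$ and $\|p\|+t_j<1$, and write $c=c_j$, $t=t_j$. Let $\eta^\pm$ be obtained from $\xi$ by replacing its $j$-th coordinate by $cp_j\pm\varrho t/2$.

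The minimization of $Q_0(p+w)+\langle\eta^-,w\rangle+\frac12\varrho\|w\|^2$ separates into coordinates. Since $\varrho>a$, all coordinates of a minimizer other than the $j$-th vanish. The $j$-th coordinate minimizes

$$c\operatorname{dist}(s,t\mathbf Z)+m(s),\qquad m(s)=\tfrac12(\varrho-c)s^2-\tfrac12\varrho ts .$$

The vertex of the parabola $m$ lies in $(0,t)$, and its slope on $[0,t]$ is at most $\varrho t/2<c$ in absolute value. So the minimum is attained at $0$ or at $t$. As $m(t)=-ct^2/2<m(0)$, the unique minimizer is $w=te_j$.

This is also the unique minimizer with $Q$ in place of $Q_0$, because $Q\ge Q_0$ with equality at $p+te_j$. Hence the iteration takes $\eta^-$ to $\eta^-+\varrho te_j=\eta^+$. By symmetry it takes $\eta^+$ to $\eta^-$. Finally, $\|\eta^\pm\|\le\|\xi\|+2$, so (3.5) holds for all large $\varrho$. ∎

## 6. Conclusions

For operator equalities, finite-dimensional cone constraints and pointwise state constraints, the compactness and continuity assumptions (A), (B′), (B″) make the unmodified shifted penalty method converge, with a constant coefficient, for a dense set of feasible right-hand sides. For these problems the density of right-hand sides admitting a multiplier, found in [19], thus extends to the right-hand sides at which the method computes one. The examples show that stability of degree 2 is not enough, that the dense set may be countable, and that (B′) cannot be dropped.

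The results require global minimization of the penalty functionals up to summable errors. They give weak convergence of the multipliers, and they give no linear rate. The perturbed bound $p''$ in a state constraint is only an element of $L^2$. We have not decided whether Theorem (4.4) holds for every closed convex cone when $P$ is completely continuous.
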